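# Symmetry Sets a Universal Tradeoff Between Model Size and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mirror symmetry of the loss creates a constraint on the parameters, and weight decay enforces it. This is useful only if noise leaves the constraint in place while real structure in the data breaks it. We determine how much data this takes, over all smooth architectures. For single-index classification in dimension $d$ with information exponent $k$, and a model with $N\le e^d$ symmetry-breaking directions, the threshold is
$$n_*=\frac{d^{\,r}}{(\log N)^{r-1}},\qquad r=\lceil k/2\rceil .$$
Well below $n_*$ samples, random labels destabilize a collapsed model at least as strongly as infinitely many true labels. Conversely, a rotation-symmetric model with $N$ parameters has no spurious local minima and generalizes from $O(n_*\log^r d)$ samples. For odd $k$ and polynomial size, $n_*$ exceeds the sample size of known efficient algorithms by about $\sqrt d$. The proof uses a sequence of weak measurements to convert an instability caused by true labels into one caused by random labels.

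## 1 Introduction

Neural networks have many parameter symmetries, and these shape what they learn. Ziyin (2024) showed that rescaling, rotation and permutation symmetries all contain mirror reflections. Each mirror gives a linear constraint that gradient descent cannot leave and that a large weight decay enforces. That work ends with a tension: the constraints help a model ignore noisy features, but they also cause collapse and loss of plasticity.

We ask when a model can have the benefit without the harm. This requires a weight decay large enough that noise cannot break the symmetry, and small enough that the signal can. For a given architecture, one can check this by computing a Hessian. We answer the question for all architectures at once.

We study a per-sample loss that is twice continuously differentiable in $\theta$,
$$\ell_\gamma=\ell_0(\theta,x,y)+\gamma\|\theta\|^2,$$
with input $x\sim\mathcal N(0,I_d)$, $d\ge2$, and label $y\in\{\pm1\}$. A *task* is a uniformly random unit vector $u$, whose labels satisfy $\mathbb E[y\mid x]=g(u\cdot x)$. Write $g=\sum_i\hat g_i\,\mathrm{he}_i$ in orthonormal Hermite polynomials. The *information exponent* $k$ is the first index with $\hat g_k\neq0$, and we assume $k\ge2$. *Random labels* are independent uniform signs $\varepsilon_i$. Constants $c,C>0$ depend only on $k$.

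Our contributions are:

1. we prove that in every smooth symmetric architecture, noise dominates the signal at the symmetric solution until the sample size is of order $n_*$;
2. we construct an architecture that attains this threshold up to $\log^r d$, at every size from polynomial to exponential;
3. we derive consequences for benign landscapes, for stochastic gradient descent (SGD), and for loss of plasticity.

Section 2 states the theorems, Section 3 applies them, and Section 4 discusses earlier work. The proofs are in Appendix A.

## 2 Symmetry Breaking Has a Universal Sample Threshold

### 2.1 Main Theorem

Let $O_1,O_2,\dots$ be matrices with orthonormal columns such that $\ell_0$ is invariant under each reflection $\theta\mapsto(I-2O_iO_i^T)\theta$. Fix a symmetric solution $\theta_0$, meaning $O_i^T\theta_0=0$ for all $i$. It is chosen before the task and the data are drawn. For example, it may be the origin or a point reached on earlier tasks.

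Let the $N$ columns of $O$ be an orthonormal basis of the sum of the ranges of the $O_i$. These are the symmetry-breaking directions. By Theorem 1 of Ziyin (2024), the gradient at $\theta_0$ vanishes along them, and the Hessian does not couple them to the other directions. Since $y$ takes two values,
$$O^T\nabla^2\ell_0(\theta_0,x,y)\,O=-2\big(A_0(x)+yA(x)\big)$$
for symmetric $N\times N$ matrices $A_0(x)$ and $A(x)$. We assume only $\mathbb E\|A(x)\|^2<\infty$, where $\|\cdot\|$ is the operator norm.

**Definition 1.** The solution $\theta_0$ is *neutral* if $A_0=0$. Its *critical weight decay* on a training set is then
$$\gamma_c=\lambda_+\Big(\frac1n\sum_{i=1}^ny_iA(x_i)\Big),\qquad \lambda_+=\max(\lambda_{\max},0).$$

If $\gamma>\gamma_c$, the loss curves upward in every symmetry-breaking direction. If $\gamma<\gamma_c$, it curves downward in one of them.

A collapsed model is neutral. Indeed, let $\ell_0=\log(1+e^{-yf(\theta,x)})$, where $f$ has the symmetries and $f(\theta_0,\cdot)=0$. Then $A_0=0$ and $A=\frac14O^T\nabla^2f\,O$.

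**Definition 2.** Put $A_u=\mathbb E[g(u\cdot x)A(x)]$ and $S=\sum_{i=1}^n\varepsilon_iA(x_i)$. The critical weight decays for infinitely many true labels and for $n$ random labels are
$$\gamma_{\rm signal}=\lambda_+(A_u),\qquad\gamma_{\rm noise}=\lambda_+(S/n).$$

For a random number or matrix $Z$, write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Fix an integer $1\le m\le d$ with $N\le e^m$, and set
$$r=\lceil k/2\rceil,\qquad n_*=d^r/m^{r-1}.$$
We call the moment $q=4m$ *admissible*. We also call $q=2$ admissible if $m(m/d)^{k-r}\le1$, which holds whenever $m\le\sqrt d$.

**Theorem 1.** *Let $q$ be admissible and $n\ge2m$. For every $A$:*

1. $\displaystyle \|A_u\|_2^2\le C\Big(\frac n{n_*}+\sqrt{\frac n{n_*}}\Big)\,\|S/n\|_q^2$;
2. *if $n\le c\,n_*$, then $\|\gamma_{\rm signal}\|_2\le\|\gamma_{\rm noise}\|_q$;*
3. *if $n\le c\,n_*$ and $\mathbb P(\gamma_{\rm noise}>\gamma)\le3^{-q}/48$, then $n$ true samples give $\gamma_c\le200\gamma$ with probability at least $0.98$ over the task and the sample.*

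The architecture enters only through $N$. The matrix $A(x)$ may be any measurable function of the input, however expensive to compute.

Part 2 says that below the threshold, a weight decay that suppresses the noise also suppresses the signal. Part 3 is a finite-sample version. Part 1 also applies to solutions that are not neutral. There, Weyl's inequality shows that the task shifts the population stability threshold by at most $\|A_u\|$.

The main step of the proof constructs an unstable direction for random labels. We store the unstable directions of all tasks in one vector-valued polynomial, and update it slightly after each random label. The updates correlate the vector with the noise, while the correlation it had with the task decays slowly.

### 2.2 An Architecture That Attains the Threshold

Let $l=\lfloor m/(8\log d)\rfloor$ and $v_u=(u,1)/\sqrt2$. Let $V\subset(\mathbb R^{d+1})^{\otimes l}$ be the span of all the vectors $v_u^{\otimes l}$. For $t=0,\dots,2r$, let $x_t=(x,t)$, and let $P$ be the projection onto $x_t$. The operator
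$$\Pi_t(x)=\sum_{\mathcal I\subset[l],\ |\mathcal I|=r}P^{\otimes\mathcal I}\otimes(I-P)^{\otimes\mathcal I^c}$$
is an orthogonal projection. It tests whether exactly $r$ of the $l$ factors point along $x_t$. Let $B_t(x)$ be the compression to $V$ of
$$2^r\binom lr^{-1}\|x_t\|^{2r}\,\mathbf 1\{\|x\|^2\le4d\}\,\Pi_t(x).$$
With $B=\bigoplus_t(B_t\oplus-B_t)$ and a square parameter matrix $W$, define
$$f(W,x)=\operatorname{tr}\big(W^TB(x)W\big).$$
This model has the rotation symmetry $W\mapsto W\Omega$, which contains the mirror $W\mapsto-W$. We train it with the logistic loss and the penalty $\gamma\|W\|_F^2$. Let $\mathcal R$ denote the unregularized test loss.

**Theorem 2.** *Let $C\log d\le m\le d$, $\tilde n=n_*\log^rd$, $n\ge\tilde n$ and $\gamma>0$. The model has at most $e^m$ parameters, and:*

1. *$\gamma_{\rm signal}\ge c|\hat g_k|-C/\log d$ for every $u$, while $\|\gamma_{\rm noise}\|_{4m}\le C\sqrt{\tilde n/n}$;*
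2. *on every training set, every local minimum is global;*
3. *for every polynomial $Q$ of degree at most $2r$, there is $R_Q$, depending only on $Q$ and $r$, such that on every task the local minima $\hat W$ satisfy*
$$\mathbb E\max_{\hat W}\mathcal R(\hat W)\le\mathcal R\big(Q(u\cdot x)\big)+R_Q\Big(\gamma+\frac C{\log d}\Big)+\frac C\gamma\sqrt{\frac{\tilde n}n}.$$

For fixed $g$ and large $d$, the threshold in Theorem 1 is therefore sharp up to $\log^rd$. Moreover, since $k\le2r$, a small multiple of $\mathrm{he}_k$ is an allowed $Q$ and beats the zero predictor. So every local minimum learns the task nontrivially from $O(\tilde n)$ samples.

### 2.3 Dynamics of Stochastic Gradient Descent

Online SGD sees fresh data at every step, so one might expect it to escape eventually. As in Ziyin (2024), we freeze $\theta_0$ and linearize in $z=O^T\theta$. At a neutral solution with learning rate $\lambda$,
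$$z_{t+1}=(1-2\lambda\gamma)z_t+2\lambda y_tA(x_t)z_t .$$
Call this recursion *stable* if $\sup_t\mathbb E\|z_t\|^2<\infty$ for every $z_0$.

**Theorem 3.** *Let $\lambda\gamma\le1/4$. Suppose the recursion with random labels is stable at weight decay $\gamma/2$. Then, for all tasks outside a set of measure $e^{-m}$, the recursion with true labels and weight decay $\gamma$ satisfies*
$$\mathbb E\|z_t\|^2\le\sqrt N\,\|z_0\|^2\exp\Big(t\big[C(m/d)^{k/2}-\lambda\gamma/2\big]\Big).$$

### 2.4 Scope of the Results

Theorem 1 compares critical weight decays up to constant factors. It does not exclude algorithms that exploit a vanishing relative shift of an eigenvalue, or training that never approaches $\theta_0$. Theorem 3 concerns the linearized dynamics, and we do not claim that its rate is sharp.

Smoothness is necessary. At the origin, the critical weight decay of one ReLU neuron with a bias is half its largest absolute correlation with the labels over unit input weights. This separates signal from noise with $O(d)$ samples, but it is no longer an eigenvalue.

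## 3 Examples and Consequences

### 3.1 Common Symmetries Obey the Same Law

With a rescaling symmetry, $f=\sum_ap_aw_aF_a(x)$, the critical weight decay is the lasso threshold for the features $F_a$. With a rotation symmetry, $f=\operatorname{tr}(U^TF(x)W)$, it is a multiple of the top singular value of $\frac1n\sum_iy_iF(x_i)$. With a permutation symmetry, $A(x)$ describes the splitting of identical neurons.

In each case the features may come from an arbitrary frozen network. No choice of features or symmetry lowers the threshold below order $n_*$.

For $N=\mathrm{poly}(d)$, the threshold is $d^{\lceil k/2\rceil}$ up to logarithms. Polynomial-time algorithms need only $O(d^{k/2})$ samples (Damian et al., 2024). Symmetry breaking therefore rounds the exponent $k$ up to an even number. A task with $k=3$ needs about $d^2$ samples instead of $d^{3/2}$.

### 3.2 Benign Landscapes Require Exponential Size

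**Corollary 1.** *Let $f$ have $N\le e^m$ parameters, mirrors that span the parameter space, and $f(0,\cdot)=0$. Use the logistic loss, and let $R,\alpha>0$. Suppose that:*

1. *every task has a parameter with $\|\theta\|^2\le R$ and test loss at most $\log2-\alpha$;*
2. *for every training set and every $\gamma>0$, the origin is not a spurious local minimum.*

*Then for admissible $q$ and $n\ge\max(n_*,2m)$,*
$$\Big\|\sup_{0<\|\theta\|^2\le R}\frac R{\|\theta\|^2}\Big|\frac1n\sum_i\varepsilon_if(\theta,x_i)\Big|\,\Big\|_q\ge c\,\alpha\sqrt{\frac{n_*}n}.$$

The left side is a norm-based Rademacher complexity. For a 2-homogeneous model, it is the complexity of the ball $\|\theta\|^2\le R$.

Infinitely wide two-layer networks have a convex training problem and complexity of order $\sqrt{d/n}$ (Bach, 2017). For $k\ge3$, a model as in Corollary 1 can match this rate at the moment $q=4m$ only with $e^{\Omega(d)}$ parameters. Theorem 2 shows that the intermediate rates are attained up to logarithms.

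### 3.3 Loss of Plasticity

Suppose earlier training has left a model at a neutral symmetric solution. Suppose also that its weight decay exceeds $10\|\gamma_{\rm noise}\|_q$ for some $2m\le n\le cn_*$. By Theorem 1 and Markov's inequality, the constraint is stable on 99% of new tasks, even with infinite data.

Theorem 3 gives the corresponding statement for SGD. Under its hypotheses, once $\lambda\gamma>2C(m/d)^{k/2}$, the linearized dynamics returns to the constraint on nearly every new task. In both cases the bound depends on the architecture only through $\log N$.

## 4 Related Works

The framework of mirror symmetries is due to Ziyin (2024). Chen et al. (2023) study the attraction of SGD to symmetric subspaces. Zhao et al. (2025) and Joudaki et al. (2025) study the invariant sets themselves. These works do not bound the amount of data needed to leave such sets. The mean-square stability used in Theorem 3 follows Wu et al. (2018).

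For information exponents, see Ben Arous et al. (2021). Our use of spherical harmonics follows Joshi et al. (2025). Dudeja and Hsu (2021) found the exponent $\lceil k/2\rceil$ for statistical query tests in symmetric tensor PCA. Their model has adversarial query errors and does not capture eigenvalues of empirical matrices.

The closest lower bound is that of Kunisky et al. (2019). They show that low-degree bounds rule out spectral methods under a tail hypothesis on the null eigenvalue. Lemma 1(b) below is a version of their argument, and it suffices when $k$ is even and $q=4m$. It does not cover $q=2$. It also cannot give the odd case, where $n_*$ exceeds the low-degree threshold.

Matrix hypercontractivity (Ben-Aroya et al., 2008) and iterated Khintchine inequalities (Haagerup and Pisier, 1993; Bandeira et al., 2024) bound a matrix chaos by variance parameters. The latter would give our power of $d$, with a loss of powers of $\log N$. The sharp threshold needs a comparison with the noise itself, which is Lemma 3. Fock spaces are also used for matrix concentration by Bandeira et al. (2026). Weak measurements are a standard tool in physics (Wiseman and Milburn, 2010).

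Our architecture adapts the Kikuchi and bosonic matrices of Wein et al. (2019) and Hastings (2020); see also Schmidhuber and Hastings (2026). We use projections to limit the influence of a single sample. The absence of spurious minima follows from the factorization argument of Burer and Monteiro (2005).

## 5 Conclusion

A symmetry can keep noise out of a model and still admit the signal, but only above a sample size fixed by the task and by the logarithm of the model size. We have determined this size, up to logarithms of the dimension, over all smooth architectures. Two questions remain open: whether $q=2$ suffices for all $N\le e^d$, and what changes when the symmetric solution itself adapts to the new task.

## A Theoretical Concerns

Write $A[h]=\mathbb E[h(x)A(x)]$ and $M=\|S\|_q/\sqrt n$. We may assume $M<\infty$ wherever it appears. Cauchy–Schwarz applied to $A\otimes A=(A\otimes I)(I\otimes A)$, together with $\mathbb ES^2=n\,\mathbb EA^2$, gives
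$$\|\mathbb EA\otimes A\|\le\|\mathbb EA^2\|\le M^2.\tag{1}$$
Note that $1/n_*=(m/d)^r/m$. When $q=2$ is admissible, we also have
$$(m/d)^{2r}\le(m/d)^k\le1/n_*.\tag{2}$$

### A.1 High Hermite Degrees

**Lemma 1.** *Let $h$ have Gaussian $L^2$ norm at most $1$ and no Hermite component of degree below $K$, where $K\le2k$. Put $h_u(x)=h(u\cdot x)$ and $p=2m$. Then:*

*(a) $\|A[h_u]\|_p^2\le C(m/d)^{K/2}\,\|\mathbb EA\otimes A\|$;*

*(b) if $n\ge p$, then $\|A[h_u]\|_p^2\le C(m/d)^{K/2}\,\|S\|_{2p}^2/(nm)$.*

*Proof.* For independent tasks $u,u'$, let $\kappa=\mathbb E_x[h_uh_{u'}]=\sum_i\hat h_i^2(u\cdot u')^i$. Then $|\kappa|\le|u\cdot u'|^K$. Since $\mathbb E(u\cdot u')^{2a}\le(2a/d)^a$ for integers $a\ge 1$, we get $\|\kappa\|_p\le C(m/d)^{K/2}$. Also, $\|A[h_u]\|^p\le\operatorname{tr}A[h_u]^p$ and $N^{2/p}\le e$.

(a) By Cauchy–Schwarz over independent $x_1,\dots,x_p$,
$$\mathbb E_u\operatorname{tr}A[h_u]^p=\mathbb E\Big[\operatorname{tr}\big(A(x_1)\cdots A(x_p)\big)\,\mathbb E_u\prod_ih_u(x_i)\Big]\le\big(\operatorname{tr}(\mathbb EA\otimes A)^p\big)^{1/2}(\mathbb E\kappa^p)^{1/2}.$$
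The last trace is at most $N^2\|\mathbb EA\otimes A\|^p$. Take the power $2/p$.

(b) Let $\Lambda=\mathbb E_u\sum_{|\mathcal I|=p}\prod_{i\in\mathcal I}\varepsilon_ih_u(x_i)$, where $\mathcal I\subset[n]$. Averaging over the signs gives $\mathbb E\Lambda^2=\binom np\mathbb E\kappa^p$ and
$$\binom np\,p!\;\mathbb E_u\operatorname{tr}A[h_u]^p=\mathbb E[\Lambda\operatorname{tr}S^p]\le\Big(\binom np\mathbb E\kappa^p\Big)^{1/2}N\|S\|_{2p}^p.$$
Use $\binom np(p!)^2\ge(np/e^2)^p$ and take the power $2/p$. ∎

### A.2 From the Signal to Ladder Operators

In this subsection and the next, fix $1\le j<2k$. Let $\zeta$ be an auxiliary Gaussian vector independent of $x$. Let $(\varphi_I)_{I\in[d]^j}$ be orthonormal polynomials in $(x,\zeta)$ of degree at most $2k$, and put
$$T_I=\mathbb E[\varphi_IA(x)].$$
Assume that $T_I$ is symmetric in the indices $I=(i_1,\dots,i_j)$. Assume also that it is traceless, meaning that contracting any two of these indices gives zero. Put $T(u)=\sum_IT_Iu_{i_1}\cdots u_{i_j}$.

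Let $\xi\sim\mathcal N(0,I_d)$ be a new variable. Let $\mathcal F_s$, called *level $s$*, be the span of the Hermite polynomials in $\xi$ of total degree $s$, with the Gaussian inner product. The operators $a_i=\partial_i$ and $a_i^*=\xi_i-\partial_i$ are adjoint, and they lower and raise the level by one. They satisfy
$$[a_i,a_{i'}^*]=\delta_{ii'},\qquad\sum_ia_i^*a_i=s,\qquad\sum_ia_ia_i^*=s+d\quad\text{on }\mathcal F_s.\tag{3}$$

For $\mu+\nu=j$, define
$$G_I=a^*_{i_1}\cdots a^*_{i_\mu}a_{i_{\mu+1}}\cdots a_{i_j},\qquad X=X^{\mu,\nu}=\sum_IT_I\otimes G_I.$$
Each commutator contracts two indices of $T$, so **the order of the $j$ factors in $X$ does not matter**. Let $X_s$ be $X$ restricted to $\mathbb R^N\otimes\mathcal F_s$ and extended by zero. It vanishes for $s<\nu$. For $s\ge\nu$, (3) gives $\sum_IG_I^*G_I=\beta_s^2$ on $\mathcal F_s$, where
$$\beta_s^2=\prod_{h=0}^{\nu-1}(s-h)\prod_{h=0}^{\mu-1}(s-\nu+d+h).$$
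This increases with $s$. For $s\le jm$, we have $d^{-j}\beta_s^2\le C(s/d)^\nu$.

**Lemma 2.** *With the maximum taken over $\mu\le\nu$ and $\nu\le l\le jm$,*
$$\|T(u)\|_2^2\le Cd^{-j}\max\|X_l^{\mu,\nu}\|^2.$$
*Moreover $\|X_l\|\le\beta_lM$. In particular, $\|T(u)\|_2^2\le C(m/d)^{\lceil j/2\rceil}M^2$.*

*Proof.* Let $\chi=\max\|X_l^{\mu,\nu}\|$. Multiplication by $\xi_i$ is $a_i+a_i^*$, so multiplication by $T(\xi)$ is $\sum_\mu\binom j\mu X^{\mu,j-\mu}$. Each term sends distinct levels to distinct levels, and $(X^{\mu,\nu})^*=X^{\nu,\mu}$. Hence multiplication by $T(\xi)$ has norm at most $2^j\chi$ on vector-valued polynomials of degree at most $j(m-1)$.

Apply it $m$ times to each constant basis vector and sum the squared norms:
$$\mathbb E\|T(\xi)\|^{2m}\le\mathbb E\operatorname{tr}T(\xi)^{2m}\le N(2^j\chi)^{2m}.$$
The length and direction of $\xi$ are independent, so $\mathbb E\|T(\xi)\|^2\ge d^j\,\mathbb E\|T(u)\|^2$. This proves the first claim.

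Bessel's inequality gives $\sum_IT_I^2\preceq\mathbb EA^2$. By Cauchy–Schwarz and (1), $\|X_l\|\le\|\sum_IT_I^2\|^{1/2}\beta_l\le M\beta_l$. The last claim follows from $\nu\ge\lceil j/2\rceil$. ∎

### A.3 Random Labels Imitate the Signal

The next lemma improves the bound $\|X_l\|\le\beta_lM$ by a factor of up to $\sqrt l$.

**Lemma 3.** *Let $\mu\le\nu$, $q\ge2$ and $1\le J\le\min\{l/(16j^2),\,n/2\}$. Then*
$$\|X_l\|\le\frac{6\beta_lM}{\sqrt J}\exp\Big(\frac{4J(l/d)^\mu+CJ^2/n}q\Big).$$

*Proof.* Work in $\mathcal H=\mathbb R^N\otimes(\mathcal F_0\oplus\dots\oplus\mathcal F_l)$, with adjoints taken in $\mathcal H$. Put $w=\nu-\mu\ge0$ and $\eta=\sqrt{J/n}$.

*Step 1: a vector built from the random labels.* Let $L_I=G_I/\beta_s$ on each level $s\ge\nu$, and $L_I=0$ on lower levels. Then $\sum_IL_I^*L_I$ is the projection onto the levels $s\ge\nu$. Let $D=(I-\eta^2\sum_IL_I^*L_I)^{1/2}$. On level $s$ it is a scalar $D_s\ge\sqrt{1-\eta^2}\ge1/\sqrt2$.

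Attach an independent copy $\zeta_t$ of $\zeta$ to each sample, and set
$$K_t=D+\eta\,\varepsilon_t\sum_I\varphi_I(x_t,\zeta_t)L_I .$$
These operators are independent, act only on the second factor of $\mathcal H$, and satisfy $\mathbb EK_t^*K_t=I$. For a unit vector $\psi_0$, put $\psi_t=K_t\psi_{t-1}$. Then $\mathbb E\|\psi_n\|^2=1$.

The operators $K_{t+1},\dots,K_n$ commute with $A(x_t)$, so they average out of $\mathbb E\langle\psi_n,\varepsilon_tA(x_t)\psi_n\rangle$. Averaging over $\varepsilon_t$ then keeps only the part of $K_t^*K_t$ that is odd in $\varepsilon_t$. Therefore
$$\mathbb E\langle\psi_n,S\psi_n\rangle=2\eta\sum_{t=0}^{n-1}\langle\psi_0,\mathcal E^t(Y)\psi_0\rangle,\tag{4}$$
where
$$Y=\sum_IT_I\otimes DL_I=\sum_{s=\nu}^l\frac{D_{s-w}}{\beta_s}X_s,\qquad\mathcal E(Z)=\mathbb EK_1^*ZK_1=DZD+\eta^2\sum_IL_I^*ZL_I.$$

*Step 2: the terms in (4) decay slowly.* Order $X$ with the raising operators on the left. Then (3) gives $\sum_ia_i^*Xa_i=(s-\nu)X$ on level $s$. With the raising operators on the right, it gives $\sum_ia_iXa_i^*=(s+\mu+d)X$ on level $s$.

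Apply the second identity $\mu$ times and then the first $\nu$ times. For $\nu+w\le s\le l$, we get
$$\sum_IL_I^*X_{s-w}L_I=\vartheta_sX_s,\qquad\vartheta_s=\frac{\prod_{h=0}^{\nu-1}(s-\nu-h)\prod_{h=0}^{\mu-1}(s-\nu+\mu+d+h)}{\beta_s\beta_{s-w}}\ge0.$$
If $s\ge2\nu$, then $\beta_{s-w}\le\beta_s$ gives
$$\vartheta_s\ge\prod_{h=0}^{\nu-1}\Big(1-\frac\nu{s-h}\Big)\ge1-\frac{2j^2}s.$$

It follows that $\mathcal E^t(Y)=\sum_{s=\nu}^l\alpha_t(s)X_s$ with nonnegative coefficients. They satisfy $\alpha_0(s)\ge1/(\sqrt2\beta_l)$ and, for $s\ge\nu+w$,
$$\alpha_{t+1}(s)\ge(1-\eta^2)\,\alpha_t(s)+\eta^2\vartheta_s\,\alpha_t(s-w).$$
Unroll this recursion from $s=l$, keeping the paths that use the second term at most $2J$ times. For $t\le n$, these paths have binomial weight at least $1/2$, by Markov's inequality and $t\eta^2\le J$. They stay at levels at least $l/2\ge8j^2$. Along each of them, the product of the factors $\vartheta_s$ is at least $1-8Jj^2/l\ge1/2$. Hence
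$$\alpha_t(l)\ge\frac1{4\sqrt2\,\beta_l}.$$

If $w=0$, then $X_l$ is symmetric. In that case, let $\psi_0$ be a unit eigenvector at level $l$ with eigenvalue $\pm\|X_l\|$. If $w>0$, let $\psi_0=(\psi'+\psi'')/\sqrt2$, where $\psi',\psi''$ are unit vectors at levels $l$ and $l-w$ with $\langle\psi'',X_l\psi'\rangle=\|X_l\|$.

In both cases, $\langle\psi_0,X_s\psi_0\rangle=0$ for $s\ne l$, and $|\langle\psi_0,X_l\psi_0\rangle|\ge\|X_l\|/2$. By (4),
$$\frac{\sqrt{nJ}\,\|X_l\|}{4\sqrt2\,\beta_l}\le\mathbb E\big[\|S\|\,\|\psi_n\|^2\big].\tag{5}$$

*Step 3: the weight $\|\psi_n\|^2$ fluctuates little.* Let $v\in\mathcal H$ be a unit vector with level components $v_s$, and put $\tilde v=\sum_{s\ge\nu}v_s/\beta_s$. Split $I=(I',I'')$ into its first $\mu$ and last $\nu$ indices, and write $a_{I'},a_{I''}$ for the corresponding products of lowering operators. Then $\langle Dv,L_Iv\rangle=\langle a_{I'}Dv,a_{I''}\tilde v\rangle$, so
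$$\sum_I\langle Dv,L_Iv\rangle^2\le\sum_{I'}\|a_{I'}Dv\|^2\sum_{I''}\|a_{I''}\tilde v\|^2\le l^\mu d^{-\mu}.$$

Let $\Psi=\sum_I\varphi_IL_Iv$. It has degree at most $2k$ and $\mathbb E\|\Psi\|^2\le1$, so Gaussian hypercontractivity gives $\mathbb E\|\Psi\|^4\le9^{2k}$. The variable
$$\|K_tv\|^2=\|Dv\|^2+2\eta\varepsilon_t\langle Dv,\Psi\rangle+\eta^2\|\Psi\|^2$$
therefore has mean $1$ and variance at most $4\eta^2(l/d)^\mu+C\eta^4$. Conditioning on one sample at a time, $Z=\|\psi_n\|^2$ satisfies
$$\mathbb EZ=1,\qquad\mathbb EZ^2\le\exp\big(4J(l/d)^\mu+CJ^2/n\big).$$
Hölder's inequality and interpolation between $L^1$ and $L^2$ give
$$\mathbb E[\|S\|Z]\le\|S\|_q\|Z\|_{q/(q-1)}\le\sqrt n\,M\,(\mathbb EZ^2)^{1/q}.$$
Combine this with (5). ∎

**Lemma 4.** *If $k\le j<2k$, $q$ is admissible and $n\ge2m$, then*
$$\|T(u)\|_2^2\le C\Big(\frac1{n_*}+\frac1{\sqrt{nn_*}}\Big)M^2.$$

*Proof.* Fix $\mu\le\nu$ and $\nu\le l\le jm$. Then $\nu\ge r$. Choose
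$$J=\frac l{16j^2}\quad\text{if }q=4m,\qquad J=\min\Big\{\frac l{16j^2},\Big(\frac dl\Big)^\mu,\frac{\sqrt n}2\Big\}\quad\text{if }q=2.$$
In both cases $J\le n/2$, and the exponent in Lemma 3 is at most $C$. Thus
$$d^{-j}\|X_l\|^2\le C(l/d)^\nu M^2/J.$$
If $J<1$, the same bound follows from Lemma 2.

Now $(l/d)^\nu/l\le C/n_*$, which settles $q=4m$. For $q=2$, the other two choices of $J$ give $(l/d)^j\le C(m/d)^k$ and $(l/d)^\nu/\sqrt n\le C(m/d)^r/\sqrt n$. By (2), these are at most $C/n_*$ and $C/\sqrt{nn_*}$. Apply Lemma 2. ∎

### A.4 Proof of Theorem 1

*Part 1.* Split $g=g^{\rm lo}+g^{\rm hi}$ into Hermite degrees below $2k$ and at least $2k$. The squared contribution of $g^{\rm hi}$ to $\|A_u\|_2$ is at most $CM^2/n_*$. For $q=2$ this follows from Lemma 1(a), (1) and (2). For $q=4m$ it follows from Lemma 1(b).

Expand the rest in spherical harmonics of $u$:
$$g^{\rm lo}(u\cdot x)=\sum_{j<2k}\langle\Phi_j(x),u^{\otimes j}\rangle .$$
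Here $\Phi_j(x)$ is a symmetric traceless tensor whose entries are polynomials of degree below $2k$. Such tensors form a space of dimension $d_j\ge cd^j$. For $U$ in this space, $\mathbb E\langle U,u^{\otimes j}\rangle^2=\varrho_j\|U\|_F^2$, where $\varrho_j=j!/\mathbb E\|\xi\|^{2j}\ge cd^{-j}$.

By the Funk–Hecke theorem, the kernel $\sum_{k\le i<2k}\hat g_i^2(u\cdot u')^i$ acts on harmonics of degree $j$ as a scalar $\omega_j\ge0$. Since
$$\langle\Phi_j(x),U\rangle=\varrho_j^{-1}\,\mathbb E_u\big[g^{\rm lo}(u\cdot x)\langle U,u^{\otimes j}\rangle\big],$$
the second moment matrix of $\Phi_j$ is $\tau_j^2P_j$. Here $\tau_j^2=\omega_j/\varrho_j$, and $P_j$ projects onto the symmetric traceless tensors.

The kernel has trace at most $1$, so $d_j\omega_j\le1$ and $\tau_j^2\le C$. For a second bound, let $k_j$ be the least integer $\ge k$ with the parity of $j$. Only powers of this parity contribute to $\omega_j$, and their sum is at most $|u\cdot u'|^{k_j}$ in absolute value. The Hilbert–Schmidt norm gives $d_j\omega_j^2\le Cd^{-k_j}$. Hence
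$$\tau_j^2\le Cd^{-(k_j-j)/2}.$$

Discard the terms with $\tau_j=0$. For the others, let $\zeta$ be a standard Gaussian tensor, and put $\varphi=\Phi_j/\tau_j+(I-P_j)\zeta$. Its entries are orthonormal, and $T=\mathbb E[\Phi_jA]/\tau_j$ is symmetric and traceless. So Sections A.2 and A.3 apply, and the $j$-th term contributes $\tau_jT(u)$ to $A_u$.

For $j\ge k$, use Lemma 4. For $j<k$, we have $(k_j-j)/2\ge1$. Lemma 2, or Bessel's inequality when $j=0$, gives
$$\tau_j^2\|T(u)\|_2^2\le Cd^{-(k_j-j)/2}\Big(\frac md\Big)^{\lceil j/2\rceil}M^2\le\frac Cm\Big(\frac md\Big)^{\lceil k_j/2\rceil}M^2\le\frac{CM^2}{n_*}.$$
Add the at most $2k+1$ contributions and substitute $M^2=n\|S/n\|_q^2$.

*Part 2.* The matrices $S$ and $-S$ have the same law, so $\|S/n\|_q\le2^{1/q}\|\gamma_{\rm noise}\|_q$. Choose $c$ so that the prefactor in part 1 is at most $1/2$.

*Part 3.* We use two facts about a sum $\Sigma$ of independent symmetric random vectors $Z_i$ (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.8).

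- Lévy's inequality: $\mathbb P(\max_i\|Z_i\|>t)\le2\,\mathbb P(\|\Sigma\|>t)$.
- Hoffmann-Jørgensen's inequality: if $\mathbb P(\|\Sigma\|>t)\le3^{-q}/8$, then $\mathbb E\|\Sigma\|^q\le2\cdot3^q(\mathbb E\max_i\|Z_i\|^q+t^q)$.

Let $\delta=3^{-q}/48$. By symmetry, $\mathbb P(\|S\|>n\gamma)\le2\delta$. Let $A'=A\,\mathbf 1\{\|A\|\le n\gamma\}$, and let $S'$ be the corresponding sum. By Lévy's inequality, $A'=A$ on the whole sample except with probability $4\delta$. Thus $\mathbb P(\|S'\|>n\gamma)\le6\delta$, and the second fact gives $\|S'/n\|_q\le6\gamma$.

Part 1 applied to $A'$ gives $\|A'_u\|_2\le6\gamma$. For true labels, symmetrization gives
$$\Big\|\frac1n\sum_iy_iA'(x_i)-A'_u\Big\|_2\le2\|S'/n\|_2\le12\gamma .$$
Therefore $\mathbb P(\gamma_c>200\gamma)\le4\delta+(18/200)^2<0.02$. ∎

### A.5 Proof of Theorem 2

The model has at most $(4r+2)^2(d+1)^{2l}\le e^m$ parameters. The assumption $m\ge C\log d$ also gives $l\ge r$ and $l\ge m/(16\log d)$.

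*Approximation.* Put $\pi=(u\cdot x+t)^2/(2\|x_t\|^2)\in[0,1]$. By definition,
$$\langle v_u^{\otimes l},B_t(x)v_u^{\otimes l}\rangle=(u\cdot x+t)^{2r}(1-\pi)^{l-r}\,\mathbf 1\{\|x\|^2\le4d\}.$$
Outside an event of probability $2e^{-cd}$, we have $d/4\le\|x\|^2\le4d$, and then $\pi\le2(u\cdot x+t)^2/d$. So the expression above is within $Cl/d\le C/\log d$ of $(u\cdot x+t)^{2r}$ in $L^1$.

The polynomials $(s+t)^{2r}$, $t=0,\dots,2r$, form a basis in degree at most $2r$. Write $Q(s)=\sum_tb_t(s+t)^{2r}$ and $R_Q=\sum_t|b_t|$. Let $W_u$ have one nonzero column, containing $\sqrt{|b_t|}\,v_u^{\otimes l}$ in the block $\operatorname{sign}(b_t)B_t$ for each $t$. Then
$$\|W_u\|_F^2=R_Q,\qquad\mathbb E|f(W_u,x)-Q(u\cdot x)|\le CR_Q/\log d.\tag{6}$$

*Noise.* We have $0\preceq B_t\preceq bI$ with $b=C(d/l)^r$. Let $v\in V$ be a unit vector, and let $v[\cdot]$ denote contraction in its first $r$ slots. Since $v$ is a symmetric tensor,
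$$\langle v,B_tv\rangle\le2^r\|v[x_t^{\otimes r}]\|^2.$$

Let $H_h(x)$ be the Hermite tensor, for which $\langle H_h(x),u^{\otimes h}\rangle=\mathrm{he}_h(u\cdot x)$ for unit $u$. Its second moment matrix is a projection. Write $(s+t)^r=\sum_hc_h\,\mathrm{he}_h(s)$. Then
$$v[x_t^{\otimes r}]=\sum_{h\le r}c_h\,v\big[H_h(x)\otimes e_{d+1}^{\otimes(r-h)}\big].$$
This holds for each $v=v_u^{\otimes l}$, and hence on $V$ by linearity. Each contraction on the right has second moment at most $1$. Thus $\|\mathbb EB_t\|\le C$ and $\|\mathbb EB^2\|\le Cb$.

The matrix Bernstein inequality (Tropp, 2012) now gives
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_iB(x_i)\Big\|>s\Big)\le2e^m\exp\Big(-\frac{s^2/2}{Cnb+bs/3}\Big).$$
Integrating the tail, and using $bm\le C\tilde n\le Cn$,
$$\Big\|\frac1n\sum_i\varepsilon_iB(x_i)\Big\|_{4m}\le C\Big(\sqrt{\frac{bm}n}+\frac{bm}n\Big)\le C\sqrt{\frac{\tilde n}n}.\tag{7}$$

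*Part 1.* Here $A=\frac12B\otimes I$, so (7) bounds $\gamma_{\rm noise}$. For the signal, take $Q=\operatorname{sign}(\hat g_k)\,\mathrm{he}_k$. By (6) and $|g|\le1$,
$$\gamma_{\rm signal}\ge\frac{\mathbb E[g(u\cdot x)f(W_u,x)]}{2R_Q}\ge c|\hat g_k|-\frac C{\log d}.$$

*Part 2.* The training objective is a convex function of $Z=WW^T\succeq0$. Write $W=Z^{1/2}\Omega$ with $\Omega$ orthogonal. Suppose $Z'\succeq0$ has a smaller value. Then so does $((1-s)Z+sZ')^{1/2}\Omega$ for $0<s\le1$, and this tends to $W$ as $s\to0$. So $W$ is not a local minimum.

*Part 3.* Let $\hat{\mathcal R}$ be the unregularized training loss. Comparing a minimum $\hat W$ with $0$ gives $\|\hat W\|_F^2\le1/\gamma$. Comparing it with $W_u$ gives $\hat{\mathcal R}(\hat W)\le\hat{\mathcal R}(W_u)+\gamma R_Q$. The logistic loss is 1-Lipschitz, so symmetrization and contraction give
$$\mathbb E\sup_{\|W\|_F^2\le1/\gamma}(\mathcal R-\hat{\mathcal R})(W)\le\frac2\gamma\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_iB(x_i)\Big\|.$$
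Combine these bounds with (6) and (7). ∎

### A.6 Proof of Theorem 3

Let $v^2=\|\mathbb EA\otimes A\|$ and $\sigma=\lambda\gamma$. If $v=0$, then $A=0$ almost everywhere and the claim is immediate. Assume $v>0$.

The map $Z\mapsto\mathbb EAZA$ is self-adjoint and preserves the cone of positive semidefinite Hermitian matrices. By the Perron–Frobenius theorem for cones, $v^2$ is an eigenvalue with an eigenvector in this cone. Taking its real part, we may assume that the eigenvector is real. It is then a sum of matrices $z_0z_0^T$, so stability at weight decay $\gamma/2$ implies $(1-\sigma)^2+4\lambda^2v^2\le1$. In particular, $4\lambda^2v^2\le2\sigma$.

With true labels, $\mathbb E\,z_t\otimes z_t=\mathcal M^t(z_0\otimes z_0)$, where
$$\mathcal M=(1-2\sigma)^2I+2\lambda(1-2\sigma)(A_u\otimes I+I\otimes A_u)+4\lambda^2\,\mathbb EA\otimes A.$$
Put $\rho=\|A_u\|/v$. Since $\sigma\le1/4$,
$$\|\mathcal M\|\le(1-2\sigma)^2+2\sqrt{2\sigma}\,\rho+2\sigma\le1-\sigma/2+4\rho^2.$$
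By Lemma 1(a) with $K=k$ and Markov's inequality, $\rho^2\le C(m/d)^{k/2}$ outside a set of tasks of measure $e^{-m}$. Finally, $\mathbb E\|z_t\|^2=\operatorname{tr}\mathbb Ez_tz_t^T\le\sqrt N\,\|\mathcal M\|^t\|z_0\|^2$. ∎

### A.7 Proof of Corollary 1

Near the origin, $f(\theta,x)=2\theta^TA(x)\theta+o(\|\theta\|^2)$. So the supremum in the statement is at least $2R\|S/n\|$, and we may assume $\mathbb E\|A\|^2<\infty$.

Fix a task and $0<\gamma<\alpha/R$. By assumption 1 and the law of large numbers, almost surely the origin is not a global minimum once the training set is large enough. By assumption 2, it is then not a local minimum, so $\gamma_c\ge\gamma$. Letting the training set grow and $\gamma\uparrow\alpha/R$ gives $\|A_u\|\ge\alpha/R$ for every $u$.

For $n\ge\max(n_*,2m)$, part 1 of Theorem 1 now gives $\|S/n\|_q\ge c(\alpha/R)\sqrt{n_*/n}$. ∎
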